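# Sharp Limits on Item Characteristic Curve and Ability Estimation under *k*-wise Local Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas (1997) proved that kernel smoothed item characteristic curves and ordinal ability estimates are jointly consistent under local independence. This paper determines how far his results extend when only every $k$ of the $n$ items are conditionally independent. His slope conditions are retained, and curves are compared on an interior interval of abilities. Let $q=\lfloor k/2\rfloor$. Uniformly in $2\le k\le n$, the largest discrepancy between the curves of two models with the same manifest distribution is of exact order $(nk)^{-q/(2q+1)}$. This runs from $n^{-1/3}$ under pairwise independence to $1/n$ under full independence. For fixed $k$ and sample sizes $J_n$ of order at least $n^{3/2}$, smoothing on rest scores attains this rate. The worst case error of Douglas's estimator, which smooths on their ranks, is of order $n^{-1/4}$ at the best of his bandwidths. In the same setting, joint consistency with probability one is guaranteed if and only if $\sum_n J_n/n^q<\infty$.

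**Key words:** item characteristic curve, weak local independence, asymptotic identifiability, kernel smoothing, lower bound.

## Introduction

Douglas (1997) gave a large sample, long test justification for Ramsay's (1991) method of estimating item characteristic curves (ICCs). Examinees are ranked by score, and item responses are smoothed against the ranks. He showed that the largest ability error and the largest ICC error both tend to zero. He also showed that a bandwidth of order $n^{-\alpha}$, with $\alpha<1/2$, gives mean squared error $O(n^{-2\alpha})$. His discussion warns that all of this rests on local independence.

Local independence constrains all $2^n$ response patterns, whereas common diagnostics examine pairs of items (e.g., Yen, 1984). Pairwise conditional independence, often called weak local independence, has been proposed as a substitute (McDonald, 1981). An even weaker condition suffices to estimate the ability of a single examinee (Stout, 1990; Junker, 1991). Douglas's theorems, however, concern the worst examinee and the worst item. How much independence do they need?

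Call a model *$k$-wise locally independent* if every $k$ items are independent given ability, and put $q=\lfloor k/2\rfloor$. Under Douglas's remaining model assumptions, the answers for fixed $k$ are as follows. The first two rows assume a sample size $J$ of order at least $n^{3/2}$, and the third assumes $J\to\infty$.

| Worst case over models | $k=2,3$ | $k=4,5$ | Fixed $k$ |
|---|---|---|---|
| ICC error, best estimator | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-q/(2q+1)}$ |
| ICC error, Douglas's estimator with best $\alpha$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| All abilities are consistent in probability exactly when | $J=o(n)$ | $J=o(n^2)$ | $J=o(n^q)$ |

The main result is a matching pair of identification bounds that also allows $k$ to grow with $n$. The lower bound is an explicit example. A Rasch test has *exactly* the same manifest distribution as a $k$-wise locally independent test whose ICCs are increasing and differ from the Rasch curves by order $(nk)^{-q/(2q+1)}$. No test of fit can separate the two, at any sample size.

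The closest work in item response theory (IRT) is that of Douglas (2001) and He (2024). They prove asymptotic identifiability under full local independence by conditioning on the rest score, which locates an examinee to within order $n^{-1/2}$. Williams (2019) studies a related problem with many binary proxies. Cui and Xu (2026) obtain superpolynomial identification rates with a known analytic link and full local independence. For binomial mixtures, sharp limits on recovering the mixing distribution are given by Tian, Kong, and Valiant (2017) and Lee and Kennedy (2026). When $k=n$, the example below reduces to the familiar device, used in that literature, of a perturbation orthogonal to polynomials.

Several tools come from the theory of limited independence. Benjamini, Gurel-Gurevich, and Peled (2012) use Krawtchouk polynomials to study $k$-wise independent bits. Bun and Steinke (2015) show that sums of such bits can have heavy tails, which is the phenomenon behind Theorem 1. The Taylor expansions of Fourier test functions and of products adapt ideas of Diakonikolas, Kane, and Nelson (2010) and Gopalan, Kane, and Meka (2018). Those papers compare distributions with given marginals. Here the marginals are unknown curves, and only a mixture over ability is observed.

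The next two sections give the notation and the estimators. The fourth section states the assumptions and theorems, and the fifth discusses them. The appendix contains the proofs.

## Sequences of IRT Models and Notation

A model of length $n$ specifies the conditional distribution $Q_\theta$ of binary responses $Y=(Y_1,\dots,Y_n)$ given the ability $\Theta=\theta$. Its *manifest distribution* is the marginal distribution of $Y$. As in Douglas (1997), the models form a triangular array. Each length has its own items and its own independent random sample of $J=J_n$ examinees.

*Notation:*

1. $P_i(\theta)=E[Y_i\mid\Theta=\theta]$ is the ICC of item $i$, and $\bar P=n^{-1}\sum_iP_i$.
2. $S=\sum_iY_i$ is the total score, and $R_i=S-Y_i$ is the rest score.
3. $\Theta_j$, $Y_{ij}$, $S_j$, and $R_{ij}$ refer to examinee $j$.
4. $(a,b)$ is a fixed interval with $0<a<b<1$.
5. $\|P-P^*\|_{a,b}=\max_i\sup_{a<\theta<b}|P_i(\theta)-P_i^*(\theta)|$.
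6. $\Delta_n=\max_j|\hat\Theta_j-\Theta_j|$ for ability estimates $\hat\Theta_j$.
7. $u\asymp v$ means that $u/v$ stays between two positive constants.

## Ordinal, Rank Smoothed, and Score Smoothed Estimates

The *ordinal ability estimate* on the uniform scale is
$$\hat\Theta_j=J^{-1}\#\{l:S_l\le S_j\}.\tag{1}$$

Let $\hat\Theta_{ij}$ be $1/J$ times the rank of $R_{ij}$ among $R_{i1},\dots,R_{iJ}$, with ties broken at random. Douglas's *rank smoothed* ICC estimate is
$$\hat P_i(\theta)=\frac{\sum_jK\big((\theta-\hat\Theta_{ij})/h\big)Y_{ij}}{\sum_jK\big((\theta-\hat\Theta_{ij})/h\big)}.\tag{2}$$
His conditions on the kernel are assumed throughout. Thus $K$ is symmetric, Lipschitz, nonincreasing on $[0,\infty)$, positive on $(-C_K,C_K)$, and zero elsewhere. We normalize it so that $\int K=1$.

One may instead smooth on the score scale, as is common in operational item analysis (see Guo & Sinharay, 2011), and convert to percentiles afterward. Let $\hat s_i(\theta)$ be the smallest score at which the empirical distribution function of $R_i$ reaches $\theta$. The *score smoothed* estimate is
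$$\tilde P_i(\theta)=\frac{\sum_jK\big((R_{ij}-\hat s_i(\theta))/(nh)\big)Y_{ij}}{\sum_jK\big((R_{ij}-\hat s_i(\theta))/(nh)\big)}.\tag{3}$$

## Large Sample, Long Test Limits

The assumptions are numbered as in Douglas (1997). The first is weakened, and the upper bound on $J_n$ is removed from the fifth.

*Assumptions:*

- **A1($k$).** Every $k$ items are mutually independent given the scalar $\Theta$.
- **A2.** $\Theta$ is uniform on $(0,1)$.
- **A3.** $\bar P'>m>0$ on $(0,1)$.
- **A4.** $nP[S=s]<C_0$ for all $s$.
- **A5.** $J_n>M_Ln^{3/2}$ for a constant $M_L>0$.
- **A6.** Each $P_i$ is continuously differentiable on $(0,1)$.
- **A7.** For each $[c,d]\subset(0,1)$ there is a constant $M_{c,d}$ with $|P_i'|<M_{c,d}$ on $[c,d]$ for all $n$ and $i$.

Let $\mathcal M_{n,k}$ be the class of length $n$ models satisfying A1($k$)–A4, A6, and A7 with fixed constants. So that the class contains the examples, take $m<1/2$, $C_0>3$, and $M_{c,d}>2$. The upper bounds never use A4. All the examples have strictly increasing ICCs with slopes at most 2.

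### Ability Estimation

**Theorem 1.** Fix $k\ge2$. There are $c,C>0$ such that the following hold for all large $n$ and all $J$.

(i) For every model in $\mathcal M_{n,k}$ and every $\varepsilon>0$, the estimates (1) satisfy
$$P[\Delta_n>\varepsilon]\le CJ(n\varepsilon^2)^{-q}+2e^{-J\varepsilon^2/8}.$$

(ii) If $n^{-1/2}\le\varepsilon\le1/24$, there is a model in $\mathcal M_{n,k}$ under which all ability estimates, even those that use knowledge of the model, satisfy
$$P[\Delta_n>\varepsilon]\ge1-\exp\{-cJ(n\varepsilon^2)^{-q}\}.$$

When $J\to\infty$, it follows that $\Delta_n\to0$ in probability can be guaranteed exactly when $J=o(n^q)$. The ordinal estimates reach this threshold, and using the full response patterns cannot improve it.

### Identification of the ICCs

Let $\omega_{n,k}$ be the supremum of $\|P-P^*\|_{a,b}$ over pairs of models in $\mathcal M_{n,k}$ with the same manifest distribution.

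**Theorem 2.** There are positive constants $c$, $C$, and $n_0$, not depending on $k$, such that for $n\ge n_0$ and $2\le k\le n$,
$$c\,(nk)^{-q/(2q+1)}\le\omega_{n,k}\le C\,(nk)^{-q/(2q+1)}.$$
In the lower bound, one of the two models can be the fully locally independent model with $P_i(\theta)=\theta$ for all $i$.

That model is a Rasch test with equal difficulties and logistic abilities. Passing from $k=2q$ to $k=2q+1$ gains at most a constant factor. For $k\ge\log n$ the rate simplifies to $(nk)^{-1/2}$.

### Convergence of Smoothed ICC Estimates

**Theorem 3.** Fix $k\ge2$, $\theta_0\in(a,b)$, and $0<\alpha<1/2$. Let $h\asymp n^{-\alpha}$ and assume A5. Then
$$\sup_{\mathcal M_{n,k}}\max_iE\big[(\hat P_i(\theta_0)-P_i(\theta_0))^2\big]\asymp n^{-2\alpha}+n^{2\alpha-1}.$$
Moreover, for any array of models in $\mathcal M_{n,k}$, with probability one, $\|\hat P-P\|_{a,b}\le C(n^{-\alpha}+n^{\alpha-1/2})$ for all large $n$.

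Uniform consistency of the ICC estimates therefore needs only pairwise independence. Douglas's bound $O(n^{-2\alpha})$ survives exactly when $\alpha\le1/4$, however large the fixed value of $k$ and however smooth the kernel. The estimator (3) avoids this loss.

**Theorem 4.** Fix $k\ge2$ and assume A5. Let $K$ have $2q$ continuous derivatives, and take $h=n^{-q/(2q+1)}$ in (3). Then
$$\sup_{\mathcal M_{n,k}}E\|\tilde P-P\|_{a,b}\asymp\inf_{\check P}\sup_{\mathcal M_{n,k}}E\|\check P-P\|_{a,b}\asymp n^{-q/(2q+1)},$$
where the infimum is over all estimators.

**Theorem 5.** Under the conditions of Theorem 3, the estimates (1) and (2) satisfy $\max\{\Delta_n,\|\hat P-P\|_{a,b}\}\to0$ with probability one, for every array of models in $\mathcal M_{n,k}$, if and only if $\sum_nJ_nn^{-q}<\infty$. If the series diverges, no other estimates based on the length $n$ sample have this property.

Sufficiency follows from Theorems 1(i) and 3 and the Borel–Cantelli lemma. If the series diverges, take the models of Theorem 1(ii) with $\varepsilon=1/24$. The events $\{\Delta_n>1/24\}$ are independent and their probabilities have infinite sum, so almost surely infinitely many occur.

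## Discussion

The amount of independence needed depends on the conclusion sought. Pairs suffice for consistent ICCs. With $J_n\asymp n^r$ and $r\ge3/2$, Douglas's joint consistency theorem requires exactly $k\ge2\lfloor r\rfloor+4$. At his smallest sample size, six-wise independence is enough and five-wise independence is not.

The difference between (2) and (3) has a simple source. Low order independence controls functions of the score that are locally close to polynomials. The weights in (3) are of this kind. The weights in (2) pass through the percentile transformation, which inherits any ripples in the score histogram. A single item can be correlated with those ripples while remaining conditionally independent of every $k-1$ other items.

The rate $n^{-1/3}$ describes the worst item. By Lemma 2 below, two pairwise locally independent models with the same manifest distribution satisfy $\sum_i(P_i(\theta)-P_i^*(\theta))^2\le C$ at each $\theta\in(a,b)$. At a given ability, only $O(n^{2/3})$ items can therefore be ambiguous to order $n^{-1/3}$.

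These are worst case results, and the examples change with $n$, as the triangular framework permits. They do not show that such dependence is common in real tests. Smoother ICCs and approximate versions of A1($k$) are not treated.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. They may depend on $a$, $b$, and the constants in the assumptions. In the proofs of Theorems 1, 3, and 4 they may also depend on the quantities fixed there. Elsewhere they do not depend on $k$.

Besides the inequalities of Hoeffding and Bernstein, two classical inequalities are used.

- The DKW inequality (Massart, 1990): an empirical distribution function from $J$ independent draws from $F$ satisfies $P[\sup|\hat F-F|>t]\le2e^{-2Jt^2}$.
- Kolmogorov's (1939) inequality: a bounded function $g$ on the real line with bounded $\ell$th derivative satisfies $\|g'\|_\infty\le\frac\pi2\|g\|_\infty^{1-1/\ell}\|g^{(\ell)}\|_\infty^{1/\ell}$.

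By symmetry it suffices to study item 1. Write $R=R_1$ and $\mu(\theta)=\sum_{i\ge2}P_i(\theta)$. To handle numerators and denominators together, put $Y_0=P_0=1$.

Let $I=[a/2,(1+b)/2]$. Apply A7 on a slightly larger interval, use $0\le P_i\le1$ outside it, and then apply A3. This gives a constant $M$ such that, for $u\in I$ and all $\theta\ne u$ in $(0,1)$,
$$|P_i(\theta)-P_i(u)|\le M|\theta-u|,\qquad \frac{mn}2\le\frac{\mu(\theta)-\mu(u)}{\theta-u}\le Mn.\tag{4}$$
Conditional moments of order at most $k$ are the same as under independence. Integrating Hoeffding's bound therefore gives
$$E[(R-\mu(\theta))^{2q}\mid\theta]\le2\,q!\,(n/2)^q\le(nq)^q.\tag{5}$$
With $\triangle$ denoting symmetric difference, Chebyshev's inequality and (4) give, for $u\in I$,
$$P\big[\{R\le\mu(u)\}\,\triangle\,\{\Theta\le u\}\big]\le\int\min\Big\{1,\frac1{m^2n(\theta-u)^2}\Big\}d\theta\le\frac{C_1}{\sqrt n},\tag{6}$$
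where $C_1=4/m$. By A3, (5) and (6) also hold with $S$ and $n\bar P$ in place of $R$ and $\mu$, and then (6) holds for every $u\in(0,1)$.

### A Perturbation That Preserves Low Order Margins

Let $N\in\{n-1,n\}$. For $x\in\{0,1\}^N$ with sum $s$, let $B_p(x)=p^s(1-p)^{N-s}$. Put
$$D=\frac d{dp},\qquad \ell=2q+2,\qquad\rho=\sqrt{n\ell},\qquad\Gamma=\frac8{\min_{a\le p\le b}p(1-p)}.$$
For $w\ge0$ and $H>0$, define
$$Tf(p)=(\Gamma\rho)^{-\ell}D^\ell f(p)+w\Big[\frac{f(p+H)+f(p-H)}2-\sum_{j=0}^q\frac{H^{2j}}{(2j)!}D^{2j}f(p)\Big].\tag{7}$$

**Lemma 1.** Suppose that $w=0$, or that $\ell\le N$ and
$$w\sum_{j=0}^q\frac{(H\rho)^{2j}}{(2j)!}\le(3\Gamma)^{-\ell}.\tag{8}$$

(i) The signed measure $TB_p$ has total mass zero, and its margins on at most $2q+1$ coordinates vanish.

(ii) If $\psi\in C^\ell$ is supported in $(H,1-H)$, then $\int_0^1\psi\,TB_p\,dp=\int_0^1(T\psi)B_p\,dp$.

(iii) If $p\in[a,b]$ and $p\pm H\in(0,1)$, then $B_p+TB_p\ge\frac w2(B_{p+H}+B_{p-H})$.

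*Proof.* The margins of $B_p$ in (i) are polynomials in $p$ of degree at most $2q+1$, and $T$ annihilates these. Part (ii) follows from translation and integration by parts, since all derivatives in (7) have even order.

In (iii), if $\ell>N$ then $w=0$ and $TB_p=0$. So let $\ell\le N$. Put $v=p(1-p)$ and write $D^jB_p=v^{-j}\kappa_j(s)B_p$. Differentiating $vDB_p=(s-Np)B_p$ a further $j$ times gives the Krawtchouk recurrence
$$\kappa_{j+1}=\{s-Np-j(1-2p)\}\kappa_j-j(N-j+1)v\,\kappa_{j-1}.$$
For $j\le\ell$, the monic polynomial $\kappa_j$ is thus the characteristic polynomial of a real symmetric tridiagonal matrix. Its diagonal entries are within $\ell$ of $Np$, and its off-diagonal entries are at most $\rho/2$. By Gershgorin's theorem, the zeros of $\kappa_j$, which are real, lie within $2\rho$ of $Np$.

Let $u=|s-Np|/\rho$. Then $\rho^{-j}|\kappa_j|\le(u+2)^\ell$ for $j\le\ell$. If $u\ge4$, then because $\ell$ is even,
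$$\rho^{-\ell}\kappa_\ell\ge(u-2)^\ell\ge3^{-\ell}(u+2)^\ell.$$
If $u<4$, then $\rho^{-\ell}\kappa_\ell\ge-6^\ell$. In both cases $(u+2)^\ell\le3^\ell(\rho^{-\ell}\kappa_\ell+8^\ell)$. Consequently
$$\rho^{-j}|D^jB_p|\le(3\Gamma)^\ell\big\{(\Gamma\rho)^{-\ell}D^\ell B_p+B_p\big\},\qquad0\le j\le\ell.\tag{9}$$
By (8) and (9), $w\sum_{j\le q}H^{2j}|D^{2j}B_p|/(2j)!$ is at most the expression in braces. This proves (iii). □

**Proof of Theorem 1.** (i) If $\varepsilon<4C_1/\sqrt n$, the bound is trivial for large $C$. Otherwise, let $F$ be the distribution function of $S$, and suppose that $|S_j-n\bar P(\Theta_j)|<mn\varepsilon/2$.

By A3, $S_j<n\bar P(\Theta_j+\varepsilon/2)$ whenever $\Theta_j+\varepsilon/2<1$. Then (6) gives $F(S_j)\le\Theta_j+3\varepsilon/4$, an inequality that is trivial when $\Theta_j+\varepsilon/2\ge1$. Similarly $F(S_j)\ge\Theta_j-3\varepsilon/4$. By (5), the supposition fails for some $j$ with probability at most $CJ(n\varepsilon^2)^{-q}$. The DKW inequality with $t=\varepsilon/4$ finishes the proof.

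(ii) Apply Lemma 1 with $N=n$, with $[1/4,3/4]$ in place of $[a,b]$, and with $H=3\varepsilon$. Since $n\varepsilon^2\ge1$, condition (8) permits $w=c(n\varepsilon^2)^{-q}$.

Fix a smooth function $0\le\chi\le1$ supported in $[1/4,3/4]$ and equal to 1 on $[3/8,5/8]$. Since $\|T\chi\|_\infty\le C$, there is a constant $c_1\in(0,1/2]$ with $c_1\|T\chi\|_\infty\le1$. Define
$$Q_\theta=B_\theta+c_1\chi(\theta)TB_\theta\ \ge\ \tfrac12B_\theta+\tfrac12c_1w\chi(\theta)B_{\theta+H}.$$
By Lemma 1, this is a $k$-wise independent distribution with $P_i(\theta)=\theta$. By part (ii) of the lemma, $P[S=s]\le2/(n+1)$. The model is therefore in $\mathcal M_{n,k}$.

No number is within $\varepsilon$ of both $\theta$ and $\theta+H$. For any function $t(Y)$, it follows that
$$P[|t(Y)-\Theta|>\varepsilon]\ge\frac{c_1w}2\int_{3/8}^{5/8}\Big\{B_{\theta+H}[\,|t-\theta-H|>\varepsilon]+B_{\theta+H}[\,|t-\theta|>\varepsilon]\Big\}d\theta\ge\frac{c_1w}8.$$
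Given all the responses, the abilities are independent, and each posterior depends only on that examinee's responses. Hence $P[\Delta_n\le\varepsilon]\le(1-c_1w/8)^J$. □

**Proof of the lower bound in Theorem 2.** Take $N=n-1$ and $r=\rho^{-2q/(2q+1)}$. Since $k<\ell\le2k$, we have $r\asymp(nk)^{-q/(2q+1)}$. Also $(r\rho)^{-2q}=r$. Because $\rho\ge\ell/\sqrt2$, we have $\ell r\le\sqrt2\,\ell^{1/(\ell-1)}<3$.

*Step 1: an oscillating perturbation.* Put $p_0=(a+b)/2$ and $\eta=(b-a)/8$. Set
$$\sigma=\min\{\eta/6,(3e^2\Gamma)^{-2}\},\qquad h=\sigma r,\qquad H=2\ell h\le\eta.$$
If $h\rho\le1$, take $w=0$. If $h\rho>1$, take $w=(3e^2\Gamma)^{-\ell}(h\rho)^{-2q}$, which satisfies (8). In the latter case $\ell\le N$, because $\ell\ge n$ would give $h\rho\le\sigma\ell^{1/(\ell-1)}<1$. Thus Lemma 1 applies.

Let $\chi$ be the indicator of $\{|p-p_0|\le3\eta/2\}$ convolved with $2\ell+1$ centered uniform densities of half-width $\eta/(4\ell+2)$. Then $\chi\in C^{2\ell}$ equals 1 within $\eta$ of $p_0$ and vanishes beyond $2\eta$. Also $\|D^j\chi\|_\infty\le(C\ell)^j$ for $j\le2\ell$. Put
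$$\psi_0(p)=\tfrac12\chi(p)\{1+\cos((p-p_0)/h)\},\qquad g_0=T\psi_0.$$
Both functions are supported in $(a,b)$. Since $\ell h<3$, Leibniz's rule gives $\|D^j\psi_0\|_\infty\le(C/h)^j$ for $j\le2\ell$. Therefore
$$\|D^\ell g_0\|_\infty\le(C/h)^\ell\big\{\tfrac12(\Gamma h\rho)^{-\ell}+w\big\}.$$

At the center,
$$g_0(p_0)=\frac{(-1)^{q+1}}2(\Gamma h\rho)^{-\ell}+\frac w2\Big[\cos2\ell-\sum_{j=0}^q(-1)^j\frac{(2\ell)^{2j}}{(2j)!}\Big].$$
Each term of the alternating sum is at least four times the preceding one in magnitude. The bracket thus has sign $(-1)^{q+1}$ and magnitude at least 2. For either choice of $w$, using $\ell\le4q$,
$$\|g_0\|_\infty\ge\tfrac12(\Gamma h\rho)^{-\ell}+w\ge(3e^2\Gamma)^{-\ell}(h\rho)^{-2q}\ge r.\tag{10}$$
Kolmogorov's inequality now gives $\|g_0'\|_\infty\le C\|g_0\|_\infty/h$.

For a small constant $\varepsilon$, put $\psi=\varepsilon r\psi_0/\|g_0\|_\infty$ and $g=T\psi$. Then
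$$0\le\psi\le\varepsilon,\qquad\|g\|_\infty=\varepsilon r,\qquad\|g'\|_\infty\le C\varepsilon,\qquad\textstyle\int g=0.$$

*Step 2: the second model.* Give a latent variable $p\in(0,1)$, the response $Y_1$, and the remaining responses $x$ the joint density
$$\begin{cases}(p-g(p))B_p(x)+\psi(p)TB_p(x),&Y_1=1,\\(1-p)B_p(x),&Y_1=0.\end{cases}$$
By Lemma 1(iii), this is nonnegative if $2\varepsilon\le a$. By Lemma 1(ii), its integrals over $p$ are $\int pB_p\,dp$ and $\int(1-p)B_p\,dp$. These form the manifest distribution of the locally independent model $P_i(\theta)=\theta$. In particular, $S$ is uniform on $\{0,\dots,n\}$, so A4 holds.

By Lemma 1(i), $p$ has density $1-g$, and every $k$ items are independent given $p$. Put $\theta=\int_0^p(1-g)$. This makes ability uniform and maps $(a,b)$ onto itself. The ICCs are
$$P_1^*=\frac{p-g(p)}{1-g(p)},\qquad P_i^*=p\quad(i\ge2).$$
For small $\varepsilon$, their derivatives in $\theta$ are continuous and lie in $[1/2,2]$. The model is therefore in $\mathcal M_{n,k}$.

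At a maximizer of $|g|$,
$$|P_2^*-P_1^*|=\frac{(1-p)|g|}{1-g}\ge\frac{(1-b)\varepsilon r}2.$$
One of these two curves differs from $\theta$ by at least half this amount. □

### The Upper Bound on Identification

The first step aligns two models roughly. Write $\mathbf P=(P_1,\dots,P_n)$, and let $|\cdot|_2$ be the Euclidean norm.

**Lemma 2.** Let two models in $\mathcal M_{n,2}$ have the same manifest distribution, and let $\theta_0\in(a,b)$. There is a point $\theta_0^*\in I$ with
$$\mu^*(\theta_0^*)=\mu(\theta_0),\qquad|\theta_0^*-\theta_0|\le C/\sqrt n,\qquad|\mathbf P^*(\theta_0^*)-\mathbf P(\theta_0)|_2\le C.$$
By (4), it follows that $|\mathbf P^*(\theta_0)-\mathbf P(\theta_0)|_2\le C$.

*Proof.* Apply (6) to both models. It shows that $\mu(\theta_0)$ lies between $\mu^*(\theta_0-3C_1/\sqrt n)$ and $\mu^*(\theta_0+3C_1/\sqrt n)$. Continuity gives $\theta_0^*$.

Write $\mathbf P^*(\theta_0^*)-\mathbf P(\theta_0)=\Lambda v$ with $|v|_2=1$. We may suppose that $\Lambda\ge4(M+1)$. Consider the event
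$$\mathcal E=\big\{|R-\mu(\theta_0)|\le(M+1)\sqrt n,\ \ |\langle v,Y-\mathbf P(\theta_0)\rangle|\le M+1\big\}.$$
In either model, $R/\sqrt n$ and $\langle v,Y\rangle$ have conditional variance at most $1/4$. In the first model, (4) and Chebyshev's inequality give $P[\mathcal E\mid\theta]\ge1/2$ when $|\theta-\theta_0|\le n^{-1/2}$. Hence $P[\mathcal E]\ge n^{-1/2}$.

In the second model, put $u=\sqrt n|\theta-\theta_0^*|$. The first condition in $\mathcal E$ has conditional probability at most $C/u^2$. For $u\le\Lambda/(4M)$, the second has conditional probability at most $\Lambda^{-2}$. Integration gives $P[\mathcal E]\le C/(\Lambda\sqrt n)$, so $\Lambda\le C$. □

Next we construct a statistic whose conditional mean is concentrated near $\theta_0$. Let $\iota=\sqrt{-1}$ and $\lambda=24q$. Let $Z=V+W$, where $V$ is the average of four independent uniform variables on $[-1,1]$ and $W$ is an independent $N(0,1/\lambda)$ variable. The characteristic function of $Z$,
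$$\varphi(x)=\Big(\frac{\sin(x/4)}{x/4}\Big)^4e^{-x^2/(2\lambda)},$$
is nonnegative and is at least $1/2$ on $[-1,1]$. For $\tau>0$, $\zeta\in\mathbb C^{n-1}$, and real $y$, define
$$\Phi(\zeta;y)=E\Big[e^{-\iota yZ}\prod_{j=2}^n(1+\iota\tau Z\zeta_j)\Big].$$
This is a multilinear polynomial in $\zeta$. By the symmetry of $Z$, it is real for real $\zeta$.

**Lemma 3.** Put $\xi=\tau\sum_j\zeta_j-y$ and $\beta=\tau^2|\zeta|_2^2$, and suppose that $\beta\le4q$. If $|\operatorname{Im}\xi|\le q$, then
$$|\Phi(\zeta;y)|\le C^q\exp\{-(\operatorname{Re}\xi)^2/(4\lambda)\}.\tag{11}$$
If $\zeta$ is real, then
$$|\Phi(\zeta;y)|\le C(1+|\xi|)^{-3}e^{6\beta-\xi^2/(4\lambda)},\qquad\int_{-\infty}^\infty\Phi(\zeta;y)\,dy=\int\varphi.\tag{12}$$
If $\zeta$ is real and $\beta\le1$, then
$$|\Phi(\zeta;y)-\varphi(\xi)|\le C\sqrt\beta.\tag{13}$$

*Proof.* Let $\Psi(t)=\prod_j(1+\iota\tau t\zeta_j)e^{-\iota\tau t\zeta_j}$, so that $\Phi=E[e^{\iota\xi Z}\Psi(Z)]$. The inequality $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$ gives $|\Psi(t)|\le e^{\beta|t|^2/2}$ for complex $t$.

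Since $\Psi$ is a polynomial times an exponential, we may complete the square in $W$ and shift the contour. This gives
$$\Phi=e^{-\xi^2/(2\lambda)}E[e^{\iota\xi V}\tilde\Psi(V)],\qquad\tilde\Psi(v)=E\,\Psi(v+W+\iota\xi/\lambda).$$
For complex $|v|\le2$ we have $|v+W+\iota\xi/\lambda|^2\le3(4+W^2+|\xi|^2/\lambda^2)$. Since $\beta\le\lambda/6$ and $Ee^{\lambda W^2/4}=\sqrt2$,
$$|\tilde\Psi(v)|\le\sqrt2\,e^{6\beta+|\xi|^2/(4\lambda)}.$$
This proves (11).

By Cauchy's estimate, the first three derivatives of $\tilde\Psi$ obey the same bound on $[-1,1]$, up to a constant. The density of $V$ has compact support and a Lipschitz second derivative. Three integrations by parts give the bound in (12). The integral identity follows from Fourier inversion at zero, where the product defining $\Phi$ equals 1.

Finally, Schwarz's lemma applied to $z\mapsto\Psi(zt)-1$ on $|z|\le\beta^{-1/2}$ gives $|\Psi(t)-1|\le2\sqrt\beta\,e^{t^2/2}$ for real $t$. Since $Ee^{Z^2/2}\le C$, (13) follows. □

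**Lemma 4.** Suppose that A1($2q$) holds and $n\tau^2\le q$. Fix $p^0\in[0,1]^{n-1}$, and put
$$g_y=\Phi\big((Y_j-p^0_j)_{j\ge2};y\big),\qquad d(\theta)=(P_j(\theta)-p_j^0)_{j\ge2},\qquad x(\theta)=\tau\sum_jd_j(\theta).$$
There is an absolute constant $C_2\ge1$ such that, for $i\in\{0,1\}$,
$$\big|E[Y_ig_y\mid\theta]-P_i(\theta)\Phi(d(\theta);y)\big|\le\frac{(C_2n\tau^2/q)^q}{1+(x(\theta)-y)^2}.$$

*Proof.* Put $e_j=Y_j-P_j(\theta)$, $X=\sum_{j\ge2}e_j$, and $f(z)=\Phi(d+ze;y)$. Then $f(1)=g_y$. For $1\le l<2q$, the coefficient $f^{(l)}(0)$ is a homogeneous multilinear polynomial of degree $l$ in $e_2,\dots,e_n$. Hence $E[Y_if^{(l)}(0)\mid\theta]=0$, and it suffices to bound the conditional mean of
$$\mathcal R=\Big|f(1)-\sum_{l<2q}f^{(l)}(0)/l!\Big|.$$

Let $A=\tau(|X|+\sqrt{nq})/q$ and $z_0\in[0,1]$. The coordinates of $d+z_0e$ lie in $[-1,1]$. On the circle $|z-z_0|=1/A$, the vector $d+ze$ therefore has $\beta\le4q$, and its $\xi$ is within $q$ of $\xi_0=x-y+\tau z_0X$. By (11) and Cauchy's estimate,
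$$|f^{(l)}(z_0)|/l!\le C^qA^l\,e^{-\xi_0^2/(8\lambda)}\qquad(l\ge0).$$

Put $u=|x-y|$. We claim that $\mathcal R\le C^qA^{2q}/(1+u^2)$, where fixed powers of $q$ are absorbed into $C^q$.

- If $u\le2q$, the claim follows from Taylor's theorem.
- If $\tau|X|\le u/2$, it again follows from Taylor's theorem, because $|\xi_0|\ge u/2$.
- Otherwise $A>u/(2q)>1$. Each Taylor coefficient is then at most $C^qA^{2q}e^{-u^2/(8\lambda)}$, and $|f(1)|\le C^q\le C^qA^{2q}(2q/u)^2$.

This proves the claim. By (5) and Minkowski's inequality, $E[A^{2q}\mid\theta]\le(4n\tau^2/q)^q$. □

**Proof of the upper bound in Theorem 2.** Put $C_3=8M^2/m^2$. We may assume that $q\le n/(576C_3)$. Indeed, for larger $q$ we may use the integer part of this bound instead, and the conclusion below is then $O(1/n)$, which suffices. Set
$$h=\sqrt{C_2}\,(nq)^{-q/(2q+1)},\qquad\tau=1/(nh).$$
Then $n\tau^2\le q$ and $(C_2n\tau^2/q)^q\le h$. Also $h\le Cn^{-1/3}$.

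Fix $\theta_0\in(a,b)$, take $\theta_0^*$ from Lemma 2, and use $p_j^0=P_j(\theta_0)$ for *both* models. The statistics $g_y$ are then the same in both. Let $\vartheta$ denote $\theta_0$ in the first model and $\theta_0^*$ in the second. In either model, (4) and Lemma 2 give
$$\frac m{2h}\le\frac{x(\theta)}{\theta-\vartheta}\le\frac Mh,\qquad\tau^2|d(\theta)|_2^2\le C+\frac{C_3x(\theta)^2}n.\tag{14}$$
In the first model the additive constant is zero. Since $6C_3/n\le1/(4\lambda)$, (12) yields
$$|\Phi(d;y)|\le C(1+|x-y|)^{-3}\quad\text{whenever }|x-y|\ge|x|.\tag{15}$$

*The ability scales agree.* By (15) and the integral identity in (12),
$$\int_0^\infty\Phi(d;y)\,dy=1\{x>0\}\int\varphi+O\big((1+|x|)^{-2}\big).$$
Integrate over $\theta$, and use Lemma 4 and (14). In either model,
$$E\int_0^\infty g_y\,dy=(1-\vartheta)\int\varphi+O(h).$$
The left side depends only on the manifest distribution, and $\int\varphi\ge1$. Hence $|\theta_0-\theta_0^*|\le Ch$.

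*The curves agree.* By Lemma 4 and (14),
$$E[Y_ig_0]=\int P_i(\theta)\Phi(d(\theta);0)\,d\theta+O(h^2),\qquad i\in\{0,1\}.$$
By (14) and (15), $\int|\theta-\vartheta|\,|\Phi(d(\theta);0)|\,d\theta\le Ch^2$. Applying (4) in each model gives
$$E[Y_1g_0]=P_1(\theta_0)Eg_0+O(h^2)=P_1^*(\theta_0^*)Eg_0+O(h^2).\tag{16}$$

To bound $Eg_0$ from below, work in the first model. For fixed $L\ge1$, use (13) where $|x|\le L$ and (15) elsewhere. This gives
$$Eg_0\ge ch-ChL^2n^{-1/2}-ChL^{-2}-Ch^2.$$
Choosing $L$ large and then $n$ large gives $Eg_0\ge ch/2$.

Now (16) implies $|P_1(\theta_0)-P_1^*(\theta_0^*)|\le Ch$. Together with $|\theta_0-\theta_0^*|\le Ch$ and (4), this gives $|P_1(\theta_0)-P_1^*(\theta_0)|\le Ch$. □

### The Smoothed Estimates

**Proof of Theorem 3.** *Upper bound.* Let $G$ be the distribution function of $R$. Given $R=s$, draw $U$ uniformly from $[G(s-1),G(s)]$, independently of everything else. Then $U$ is uniform on $(0,1)$, and ranking the $U_j$ is the same as ranking the rest scores with random tie breaking.

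Apply the DKW inequality to $U$ and to $U+1-Y_1$. By A5, except with probability $4\exp(-cn^{1/6})$,
$$\sup_u\Big|J^{-1}\sum_jY_{ij}1\{U_j\le u\}-E[Y_i1\{U\le u\}]\Big|\le n^{-2/3},\qquad i\in\{0,1\}.$$
On this event $|\hat\Theta_{1j}-U_j|\le n^{-2/3}$ for all $j$.

Divide both sums in (2) by $J$. Replacing $\hat\Theta_{1j}$ by $U_j$ changes each by $O(n^{-2/3})$, because $K$ is Lipschitz and only $O(Jh)$ terms change. Replacing the resulting averages by their expectations costs another $O(n^{-2/3})$, by integration by parts. With $K_h(u)=K(u/h)/h$, we obtain, uniformly on $(a,b)$,
$$\hat P_1(\theta)=\Pi(\theta)+O(n^{-2/3}/h),\qquad\Pi(\theta)=E[Y_1K_h(\theta-U)].\tag{17}$$

The events $\{U\le u\}$ and $\{R\le\mu(u)\}$ are nested up to null sets. Hence (6) gives $P[\{U\le u\}\triangle\{\Theta\le u\}]\le2C_1/\sqrt n$ for $u\in I$. Another integration by parts gives
$$\Pi(\theta)=\int K_h(\theta-u)P_1(u)\,du+O(n^{-1/2}/h).\tag{18}$$
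By (4), the integral is $P_1(\theta)+O(h)$. The exceptional probability, summed over items, decays faster than any power of $n$. Both upper bounds follow.

*Lower bound for $\alpha<1/4$.* Take locally independent items with $P_i(\theta)=\theta$ for $i\ge2$ and
$$P_1(\theta)=\tfrac14+\tfrac14\theta+\tfrac18\sqrt{(\theta-\theta_0)^2+h^2}.$$
At $\theta_0$, the integral in (18) exceeds $P_1(\theta_0)$ by $ch$. The remainders in (17) and (18) are $o(h)$, so the mean squared error is at least $ch^2$.

*Lower bound for $\alpha\ge1/4$.* Let $N=n-1$ and $d=\lfloor\sqrt n\rfloor$. Give every item the ICC $p=F^{-1}(\theta)$, where
$$F(p)=p+\frac{\sin(\pi dp)}{2\pi d}.$$
The slopes lie in $[2/3,2]$. Let items $2,\dots,n$ be fully locally independent. Then $P[R=s]\le3/(2n)$, so A4 holds however item 1 depends on the others.

We have $G(s)=EF(V_s)$, where $V_s$ is the $(s+1)$th smallest of $N$ uniform variables. Its mean is $(s+1)/n$. Whenever $s/N\to\theta_0$, the variable $\sqrt N(V_s-s/N)$ converges in law to $N(0,\theta_0(1-\theta_0))$. Hence, uniformly for $|s/N-\theta_0|\le3C_Kh$,
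$$G(s)=\frac sN+\frac{\gamma\sin(\pi ds/N)+o(1)}{\sqrt n},\qquad\gamma=\frac{e^{-\pi^2\theta_0(1-\theta_0)/2}}{2\pi}.$$
Write $\nabla f(s)=f(s+d)-f(s)$. Since $k\ge2$ and $d^2/N\to1$, uniformly on $\mathcal S=\{s:|s/N-\theta_0|\le2C_Kh\}$,
$$\sqrt n\,\nabla^kG(s)=(-2)^k\gamma\sin(\pi ds/N)+o(1).\tag{19}$$

Let $\Omega(s)=E[K_h(\theta_0-U)\mid R=s]$. For $|t|\le C_K$, put $s(t)=\lfloor N(\theta_0-ht)\rfloor$. If $R=s(t)+ld$ with $0\le l\le k$, then $U=G(R)+O(1/n)$ and $(\theta_0-U)/h=t+O(n^{-1/2}/h)$. At each point $t$ where $K$ is differentiable, (19) therefore gives
$$\sqrt n\,h^2|\nabla^k\Omega(s(t))|=2^k\gamma\,|K'(t)|\,|\sin(\pi d(\theta_0-ht))|+o(1).$$
Because $K$ is Lipschitz, this holds for almost every $t$ and the left side is uniformly bounded. Now use dominated convergence, the inequality $|\sin|\ge\sin^2$, and the Riemann–Lebesgue lemma, noting that $dh\to\infty$. The result is
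$$\frac1N\sum_{s\in\mathcal S}|\nabla^k\Omega(s)|\ge h\int_{-C_K}^{C_K}|\nabla^k\Omega(s(t))|\,dt\ge\frac c{\sqrt n\,h}.\tag{20}$$

Define a signed measure $\nu_p$ on scores by
$$\int f\,d\nu_p=\frac{c_2}{\sqrt n}\sum_{s\in\mathcal S,\ |s-Np|\le d}\operatorname{sign}(\nabla^k\Omega(s))\,\nabla^kf(s).$$
It vanishes unless $p=\theta_0+o(1)$. Its atoms have size at most $2^kc_2/\sqrt n$ and lie within $(k+1)d$ of $Np$. There the binomial probability $b_{N,p}(s)$ is at least $c/\sqrt n$, by Stirling's formula. For small $c_2$ we can therefore define two models by
$$P^\pm[Y_1=1\mid\theta,Y_2,\dots,Y_n]=p\pm\frac{\nu_p(\{R\})}{b_{N,p}(R)}.$$

Given $R=s$, the probability of any pattern on at most $k-1$ of items $2,\dots,n$ is a polynomial in $s$ of degree less than $k$. The measure $\nu_p$ annihilates such polynomials. Both models thus belong to $\mathcal M_{n,k}$ and have $P_1=F^{-1}$.

Since $p$ has density at least $1/2$, (20) gives
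$$\Pi^+(\theta_0)-\Pi^-(\theta_0)=\frac{2c_2}{\sqrt n}\sum_{s\in\mathcal S}|\nabla^k\Omega(s)|\,P[|s-Np|\le d]\ge\frac c{\sqrt n\,h}.$$
By (17), one of the two models has mean squared error at least $c/(nh^2)$. □

**Proof of Theorem 4.** The two models in the lower bound of Theorem 2 generate identically distributed data. By the triangle inequality, every estimator has risk at least $cn^{-q/(2q+1)}$ under one of them.

For the upper bound, note that for all real $x$ and $t$,
$$\Big|K(x+t)-\sum_{l<2q}K^{(l)}(x)\frac{t^l}{l!}\Big|\le\frac{Ct^{2q}}{1+x^2}.\tag{21}$$
For $|x|\le2C_K+2$ this is Taylor's theorem. For larger $|x|$ the sum vanishes, and $K(x+t)\ne0$ forces $|t|\ge|x|/2\ge1$.

Let $s=\mu(u)$ with $u\in I$, and put $W_s=K((R-s)/(nh))$. Apply (21) with $x(\theta)=(\mu(\theta)-s)/(nh)$ and $t=(R-\mu(\theta))/(nh)$. For $l<2q$, A1($k$) gives $E[(Y_1-P_1(\theta))t^l\mid\theta]=0$. By (5), $E[t^{2q}\mid\theta]\le C(nh^2)^{-q}=Ch$. With (4), these give
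$$|E[(Y_1-P_1(\Theta))W_s]|\le Ch\int\frac{d\theta}{1+x(\theta)^2}\le Ch^2.$$

If $|\theta-u|\le ch$, then (4) and Chebyshev's inequality give $E[W_s\mid\theta]\ge c$, because $nh^2\to\infty$. If $|\theta-u|\ge Ch$, then (4) and (5) give $E[W_s\mid\theta]\le C\{n(\theta-u)^2\}^{-q}$. In particular, $EW_s\asymp h$.

We also need the bound $E[|\Theta-u|W_s]\le Ch^2$. The region $|\theta-u|\le Ch$ contributes $O(h^2)$. The remaining region contributes $O(n^{-q}h^{2-2q})=O(h^3)$ if $q\ge2$, and $O(n^{-1}\log n)=o(h^2)$ if $q=1$. By (4), therefore,
$$E[Y_1W_s]=P_1(u)EW_s+O(h^2).\tag{22}$$

The variables $Y_iW_s$, for $i\in\{0,1\}$, are bounded and have variance $O(h)$. By Bernstein's inequality, their sample means are within $h^2$ of their expectations for all integers $s\in\mu(I)$, except with probability $4n\exp(-cJh^3)$.

By (6) and the DKW inequality, except with probability $2e^{-2J/n}$, each $\hat s_1(\theta)$ with $\theta\in(a,b)$ lies between $\mu(\theta-C/\sqrt n)$ and $\mu(\theta+C/\sqrt n)$. It then equals $\mu(u)$ for some $u\in I$ with $|u-\theta|\le C/\sqrt n$. Outside the two exceptional events, (22) gives
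$$\tilde P_1(\theta)=P_1(u)+O(h)=P_1(\theta)+O(h)$$
uniformly on $(a,b)$.

Since $3q/(2q+1)<3/2$, A5 makes $Jh^3$ and $J/n$ grow at least as fast as a positive power of $n$. The exceptional probabilities, summed over items, are thus $o(h)$. The loss is at most 1, so the risk is $O(h)$. □
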